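\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\operatorname{sd}}

\title{Optimal Variance Evaluation with an Inexact Value Function in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference methods estimate the variance $V$ of the cumulative reward with the help of a value function, which under function approximation is inexact. We determine the best use of a value function whose error is at most $\eps$. Clipping a running sum of temporal differences gives an estimate that is never negative and whose bias does not grow with the horizon. We prove that it is minimax optimal with linear features, that it attains the exact asymptotic tradeoff $\text{bias}\times\text{standard deviation}=2\eps V^{3/2}/\sqrt{3N}$ for $N$ trajectories, and that at long horizons fixed linear traces cannot beat the Monte Carlo rate in the worst case.
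\end{abstract}

\section{Introduction}

Reinforcement Learning (RL; \citealp{SB}) and planning in Markov Decision Processes (MDPs) usually rank policies by their expected cumulative reward $J$. When risk matters the variance $V$ is needed as well, since it enters criteria such as $J/\sqrt V$ and $J-c\sqrt V$.

\citet{Sobel} showed that $V$ obeys a Bellman equation driven by $J$, and \citet{TDM} turned equations of this kind into Temporal Difference (TD) algorithms with linear function approximation. Their appeal is that they can need far fewer trajectories than the sample variance. Later work treated $\lambda$-returns \citep{WW}, used squared TD errors directly \citep{Sherstan}, and proved finite sample bounds for the asymptotic variance \citep{APM} and for tabular problems \citep{Peng}.

All of these methods lean on a value function, and in a large state space that function is inexact. Its error telescopes in a sum of TD errors, but not in the sum of their squares. Over $H$ steps, an error of size $\eps$ can assign a variance of order $\eps^2H$ to a policy that has no risk at all. Monte Carlo estimation avoids this, but gains nothing from the value function. To our knowledge, it was not known how much of the advantage of TD survives approximation, or which algorithm retains it.

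In this work we answer both questions, for a given value function with uniform error $\eps$. The algorithm keeps one number, a running sum of TD errors clipped to $[-h,h]$. The key observation is that the error of the value function then enters the estimate only at the clipping events, and the estimate itself bounds the total amount clipped. Writing $\sigma^2$ for the scale of the variance, we obtain the following results.
\begin{enumerate}
\item[(a)] On every chain the estimate is nonnegative. Up to an additive $O(\eps^2)$, its relative bias is at most $\eps/(h-\eps)$, whatever the horizon or mixing time.
\item[(b)] With $d$ features and $N$ trajectories, the minimax error for the variance function is of order
\[
\eps^2+\nu\sqrt{d/N}+\min\Big\{\sigma^2\sqrt{d/N},\ \sqrt{\eps\sigma^3}\,(d/N)^{1/4}\Big\},
\]
and clipping attains it. Here $\nu\in[\eps\sigma,\sigma^2]$ is the noise level that would remain with the exact value function.
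\item[(c)] When the risk is made up of many small TD errors, every estimator obeys, asymptotically,
\[
\text{bias}\times\text{standard deviation}\ \ge\ \frac{2}{\sqrt3}\,\frac{\eps\sigma^3}{\sqrt N},
\]
and clipping gives equality. This holds locally around every chain that meets the conditions of Theorem \ref{th:exact}, our main result.
\item[(d)] At long horizons, every estimator that is quadratic in the rewards and values has worst case error $\Omega(\sigma^2/\sqrt N)$, however small $\eps>0$ is.
\end{enumerate}

Several ingredients come from outside RL. Our problem resembles volatility estimation under market microstructure noise \citep{ZMA,BHLS}, where quadratic estimators are rate optimal for independent noise and the product $\eps\sigma^3$ appears in the efficiency bound \citep{GJ}. An approximation error, in contrast, may depend on the trajectory in an arbitrary way. Our estimate is a close relative of the truncated variation, which after rescaling converges to the quadratic variation \citep{LM}. Keeping a tracking error within a band, and the quartic function in Lemma \ref{lem:third}, come from hedging under transaction costs \citep{WhW}. Lower bounds on bias--variance tradeoffs in other models were given by \citet{Low} and \citet{DS}. Our contribution is the guarantee under arbitrary bounded errors, and the proof that no estimator improves on it.

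Section \ref{sec:frame} fixes the setting, and Section \ref{sec:clip} introduces the clipped trace. Section \ref{sec:alg} derives estimation algorithms from it. Section \ref{sec:opt} contains the lower bounds, and Section \ref{sec:conc} discusses what remains open.

\section{Framework and Background}\label{sec:frame}

A fixed policy in a stochastic shortest path problem induces a Markov chain $x_0,x_1,\dots$ on a finite set $X$ with a terminal state $x^*$, first reached at time $\tau$. Step $t$ earns the reward $r_t=r(x_t,x_{t+1})$, and $\F_t$ denotes the history up to $x_t$. The two assumptions of this section are in force throughout.

\begin{assumption}
The terminal state can be reached from every state.
\end{assumption}

All moments of $\tau$ are therefore finite. Let $B\triangleq\sum_{t<\tau}r_t$, and define the \emph{value function} and the \emph{variance of the reward to go} by
\[
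J(x)\triangleq\E[B\mid x_0=x],\qquad V(x)\triangleq\operatorname{Var}[B\mid x_0=x].
\]
The transition probabilities are unknown. We are given trajectories and a \emph{critic} $f:X\to\R$, with $f(x^*)=J(x^*)=0$. The critic may come from earlier training, or from a model that predicts means well but says little about noise.

\begin{assumption}\label{as:critic}
The error $e\triangleq f-J$ satisfies $|e(x)|\le\eps$ for all $x$.
\end{assumption}

Write $e_t=e(x_t)$. The observed and the ideal TD errors are
\[
\delta_t\triangleq r_t+f(x_{t+1})-f(x_t),\qquad D_t\triangleq r_t+J(x_{t+1})-J(x_t),
\]
so that $\delta_t=D_t+e_{t+1}-e_t$. The $D_t$ are martingale differences with sum $B-J(x_0)$. Hence
\[
S\triangleq\sum_{t<\tau}D_t^2\qquad\text{satisfies}\qquad \E[S\mid x_0=x]=V(x),
\]
which is Sobel's equation summed along a trajectory.

We write $\sd$ for standard deviation, $\|\cdot\|_p$ for the $L^p$ norm, and $c,C$ for positive universal constants. We will use Burkholder's inequality \citep{Burk}: for martingale differences $\Delta_t$, the quantities $\|\sum\Delta_t\|_4^2$ and $\|\sum\Delta_t^2\|_2$ agree up to universal factors.

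\begin{definition}
A start state $x$ has \emph{type} $(\sigma,\nu)$ if $V(x)\le\sigma^2$ and $\sd[S\mid x_0=x]\le\nu$.
\end{definition}

Taking $\nu$ of order $\sigma^2$ amounts to the usual bound on the fourth central moment of $B$. Often $\nu$ is much smaller. An episode of $H$ weakly dependent steps with unit noise has $\sigma^2\asymp H$ and $\nu=O(\sqrt H)$. In that case $S$ determines the variance accurately from a single trajectory, while $(B-J(x_0))^2$ does not. The difficulty is that $S$ is not observed.

\section{Approximation of the Variance by a Clipped Trace}\label{sec:clip}

In this section the start state is fixed and $V=V(x_0)$. For a threshold $h\in[0,\infty]$, define the \emph{clipped trace} $z_t$ and the estimate $G$ by
\begin{equation}\label{eq:alg}
z_0=0,\qquad z_{t+1}=\max\{-h,\min\{h,z_t+\delta_t\}\},\qquad G\triangleq\sum_{t<\tau}\big(\delta_t^2+2z_t\delta_t\big).
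\end{equation}
The two extremes are familiar. For $h=\infty$ we get the Monte Carlo estimate $(B-f(x_0))^2$. For $h=0$ we get the sum of squared TD errors, which underlies the TD(0) methods.\footnote{This includes the projected equations of \citet{TDM} for $\tilde J$ and the second moment $\tilde M$. If the features of $\tilde M$ span the constants, these equations give $\E\sum\tilde J(x_t)\delta_t=0$ and $\E\tilde M(x_0)=\E\sum(r_t^2+2r_t\tilde J(x_{t+1}))$, with $f=\tilde J$. Expanding the square yields $\E\sum\delta_t^2=\E[\tilde M(x_0)-\tilde J(x_0)^2]$.}

For the analysis, let
\[
u_t\triangleq z_t-e_t,\qquad L\triangleq\sum_{t<\tau}u_tD_t,\qquad G^\circ\triangleq S+2L+e_0^2 .
\]
Since $u_t$ is $\F_t$-measurable, $\E L=0$ and $\E G^\circ=V+e_0^2$. The next lemma compares $G$ with $G^\circ$ on each trajectory.

\begin{lemma}\label{lem:path}
Let $\eps<h<\infty$ and $\kappa\triangleq\eps/(h-\eps)$. Then $G\ge0$ and $|G-G^\circ|\le\kappa G^\circ$.
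\end{lemma}

\begin{proof}
Let $o_t=z_t+\delta_t-z_{t+1}$ be the amount clipped at step $t$, so that $o_tz_{t+1}=h|o_t|$. The $t$-th term of $G$ is $(z_{t+1}+o_t)^2-z_t^2$. Summing,
\begin{equation}\label{eq:pos}
G=z_\tau^2+\sum_{t<\tau}\big(o_t^2+2h|o_t|\big)\ \ge\ 2h\sum_{t<\tau}|o_t|.
\end{equation}
We also have $u_t+D_t=u_{t+1}+o_t$, $u_0=-e_0$ and $u_\tau=z_\tau$. Therefore
\[
S+2L=\sum_{t<\tau}\big((u_{t+1}+o_t)^2-u_t^2\big)=G-e_0^2-2\sum_{t<\tau}o_te_{t+1}.
\]
By \eqref{eq:pos}, $|G-G^\circ|\le2\eps\sum|o_t|\le(\eps/h)G$. This gives $G\le G^\circ/(1-\eps/h)$, and substituting back proves the claim.
\end{proof}

\begin{theorem}\label{th:basic}
For $\eps<h<\infty$,
\begin{align*}
|\E G-V|&\le\kappa V+(1+\kappa)\eps^2,\\
\sd(G)&\le(1+\kappa)\big(\sd(S)+2\|L\|_2\big)+\kappa(V+\eps^2),
\end{align*}
where $\|L\|_2^2=\E\sum_{t<\tau}u_t^2D_t^2\le(h+\eps)^2V$.
\end{theorem}

\begin{proof}
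For the bias, take expectations in Lemma \ref{lem:path}. The lemma also gives $\sd(G)\le\sd(G^\circ)+\kappa\|G^\circ\|_2$, and $\|G^\circ\|_2\le\sd(G^\circ)+\E G^\circ$. The formula for $\|L\|_2$ follows from orthogonality of martingale differences, and $|u_t|\le h+\eps$.
\end{proof}

Neither bound involves the length of the episode, the size of the rewards or a contraction modulus. When the ideal TD errors are small, the average of $u_t^2$ is close to $h^2/3$, as for a uniform variable on $[-h,h]$. The proof is in Appendix \ref{app:third}.

\begin{lemma}\label{lem:third}
Suppose that $|D_t|\le\beta$ and $2(\eps+\beta)\le h<\infty$. For every stopping time $T\le\tau$,
\[
\Big|\E\sum_{t<T}\big(u_t^2-h^2/3\big)D_t^2\Big|\le C\big(h(\eps+\beta)V+h^4\big).
\]
\end{lemma}

The leading terms are thus $\eps V/h$ for the bias and $2h\sqrt{V/3}$ for the standard deviation. Section \ref{sec:exact} shows that this pair cannot be improved.

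\section{Simulation Based Algorithms}\label{sec:alg}

We now use $G$ as a regression target for the variance function, and then remove the need to know $\eps$.

\subsection{A Least Squares Algorithm}

Let $\phi:X\to\R^d$ be features. Fix start states $x^1,\dots,x^N$, not necessarily distinct, and let $\|y\|_N^2=\frac1N\sum_ky(x^k)^2$. We simulate an independent trajectory from each $x^k$, compute its estimate $G^k$ by \eqref{eq:alg}, and set
\[
\hat w\in\arg\min_w\sum_{k=1}^N\big(G^k-\phi(x^k)^Tw\big)^2,\qquad \hat V(x)=\max\{0,\phi(x)^T\hat w\}.
\]
With $\rho\triangleq\sqrt{d/N}$, define the rate
\begin{equation}\label{eq:rate}
\mathcal R\triangleq\eps^2+\nu\rho+\min\big\{\sigma^2\rho,\ \sqrt{\eps\sigma^3\rho}\big\}.
\end{equation}

\begin{theorem}\label{th:upper}
Let $d\le N$, $0<\eps\le\sigma$ and $\nu\le\sigma^2$, and let all start states have type $(\sigma,\nu)$. Take $h=2\sqrt{\eps\sigma/\rho}$ if $\eps<\sigma\rho$, and $h=\infty$ otherwise. Then
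\[
\big(\E\|\hat V-V\|_N^2\big)^{1/2}\le\min_w\|\phi^Tw-V\|_N+C\mathcal R .
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. The features need to approximate only $V$, and not the second moment.

A single pass also provides a target for every visited state. Let $2\eps\le h<\infty$ and $G_t=\sum_{t\le i<\tau}(\delta_i^2+2z_i\delta_i)$. Started at time $t$, the proof of Lemma \ref{lem:path} compares $G_t+z_t^2$ with $u_t^2+\sum_{t\le i<\tau}(D_i^2+2u_iD_i)$. It gives
\[
\big|\E[G_t\mid\F_t]-V(x_t)\big|\le\kappa\big(V(x_t)+u_t^2\big)+|u_t^2-z_t^2|\le\kappa V(x_t)+7h\eps .
\]

\subsection{Choosing the Threshold from the Data}

The accuracy of a critic is rarely known. We adapt to it by the method of \citet{Lepski}. Take $N\ge2$ trajectories from one start state. Let $h_j=2^{-j}\sigma$, let $\hat V_0$ be the sample variance of $B$, and for $j\ge1$ let $\hat V_j$ be the average of $G$ with threshold $h_j$. Let $I_j$ be the closed interval with center $\hat V_j$ and radius
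\[
w_j=C_1\big(\nu+h_j\sigma\sqrt{\log(j+2)}\big)/\sqrt N ,
\]
where $C_1$ is a large universal constant. Return any point $\hat V$ of the last nonempty intersection $I_0\cap\dots\cap I_j$, or of $\bigcap_jI_j$ if none is empty.

\begin{proposition}\label{prop:adapt}
Let the start state have type $(\sigma,\nu)$ with $\nu\le\sigma^2$. For every $\eps>0$ for which Assumption \ref{as:critic} holds, with probability at least $0.9$,
\[
|\hat V-V|\le\frac{C\nu}{\sqrt N}+C\min\Big\{\frac{\sigma^2}{\sqrt N},\ \frac{\sqrt{\eps\sigma^3\log\log(16+\sigma/\eps)}}{N^{1/4}}\Big\}.
\]
\end{proposition}

The proof is in Appendix \ref{app:adapt}. In particular, the procedure keeps the Monte Carlo rate even when the critic is useless.

\section{Optimality of the Clipped Trace}\label{sec:opt}

In Sections \ref{sec:rate} and \ref{sec:exact} an estimator is an arbitrary function of the complete trajectories. It may know the rewards, the critic, the features and all the parameters.

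\subsection{The Minimax Rate}\label{sec:rate}

The next theorem shows that every term of \eqref{eq:rate} is necessary.

\begin{theorem}\label{th:lower}
Let $2\le d\le N$ and $0<\eps\sigma\le\nu\le\sigma^2$. For every estimator $\hat V$ there is a problem that satisfies the conditions of Theorem \ref{th:upper}, has $V$ in the span of the features, and has $\E\|\hat V-V\|_N^2\ge c\mathcal R^2$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Consequently, a critic improves the order of the worst case error only while the number of trajectories per feature is below $\sigma^2/\eps^2$.

\subsection{The Exact Tradeoff between Bias and Variance}\label{sec:exact}

A minimax bound might be due to a few unnatural chains. We now give a local bound, with the sharp constant. Call a chain a \emph{tree} if each nonterminal state determines the history leading to it. Any finite horizon chain can be unrolled into a tree. Doing so expresses that the estimator cannot rely on different histories having the same future, except as far as the critic says so.

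\begin{theorem}\label{th:exact}
Consider any sequence of trees $P$, with critic $f=J$, variance $\sigma^2=V(x_0)$ and $|D_t|\le\beta$, together with numbers $\eps,h>0$ such that
\begin{equation}\label{eq:regime}
\beta=o(h),\qquad h=o(\sigma),\qquad \eps\sigma=o(h^2),\qquad \|S-\sigma^2\|_4=o(h\sigma).
\end{equation}
Far enough along the sequence there are chains $P_\theta$, $\theta\in[-1,1]$, with the same states and rewards as $P_0=P$, whose trajectory laws are within $o(1)$ of $P$ in total variation, and for which $f$ satisfies Assumption \ref{as:critic}. For every number $N$ of trajectories they have the following properties.
\begin{enumerate}
\item[(a)] On every $P_\theta$, the average of $G$ has absolute bias at most $(1+o(1))\,\eps\sigma^2/h$ and standard deviation at most $(1+o(1))\,2h\sigma/\sqrt{3N}$.
\item[(b)] Any estimator of $V(x_0)$ whose absolute bias is at most $(1+o(1))\,\eps\sigma^2/h$ on every $P_\theta$ has standard deviation at least $(1-o(1))\,2h\sigma/\sqrt{3N}$ on some $P_\theta$.
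\end{enumerate}
\end{theorem}

For example, if $\sigma^2\asymp H$, $\|S-\sigma^2\|_4=O(\sqrt H)$ and $\eps,\beta\asymp1$, then \eqref{eq:regime} holds whenever $H^{1/4}\ll h\ll H^{1/2}$. As $h$ moves through this range, the clipped trace follows the optimal frontier. The product of the two bounds is always $2\eps\sigma^3/\sqrt{3N}$.

The proof, given in Appendix \ref{app:exact}, tilts each transition slightly in the direction of the current trace. This changes the variance by a fraction $2\eps/h$, while the value function moves by at most $\eps$. The score of the tilt is essentially proportional to $L$, the noise of our estimate, and so the Cram\'er--Rao bound is attained.

\subsection{The Limits of Linear Traces}

One may ask whether an ordinary eligibility trace, $z_{t+1}=\lambda(z_t+\delta_t)$, could replace the clipping. For episodes of fixed length, call an estimator \emph{quadratic} if it is a fixed polynomial of degree at most two in the rewards and critic values of the $N$ trajectories. This covers any schedule $\lambda_t$ fixed in advance, multistep returns, batch means, lag window estimators and the sample variance. It also covers the LSTD($\lambda$) estimate of \citet{TDM} with one indicator feature per time step.

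\begin{theorem}\label{th:quad}
Let $\eps,\sigma>0$, let $k\ge2$ be an integer, and let $H\ge k\lceil\sigma^2/\eps^2\rceil$. For every quadratic estimator there is a chain with episodes of length $H$, a start state of type $(\sigma,0)$, $|D_t|\le\sigma/\sqrt k$ and a critic satisfying Assumption \ref{as:critic}, on which the root mean square error is at least $\sigma^2/(\sqrt N+4)$.
\end{theorem}

The proof is in Appendix \ref{app:quad}. In its chains the time step features represent $V$ exactly and $J$ to within $\eps$, so the failure is not due to poor features. By Theorem \ref{th:upper} with $d=1$, the clipped trace is more accurate on these chains by a factor of order $(\sigma/(\eps\sqrt N))^{1/2}$ when $\eps\sqrt N<\sigma$. This factor can be arbitrarily large.

\section{Conclusion}\label{sec:conc}

This work determined how much an approximate value function can contribute to estimating the variance of the reward to go. One clipped scalar gives nonnegative estimates, a bias that is independent of the horizon, the minimax rate, and the exact asymptotic tradeoff between bias and variance.

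Some questions remain. We treated the critic as given and measured its error uniformly. The optimal rate when it must be learned from the same trajectories is not settled here. The constant in Theorem \ref{th:exact} concerns the frontier between bias and standard deviation; for the mean square error we have determined only the order. Finally, the higher cumulants of the reward obey equations driven by the lower ones, and it would be useful to know whether clipping is optimal for them too.

\newpage
\appendix
\noindent\textbf{Supplementary Material}

\section{Proof of Lemma \ref{lem:third}}\label{app:third}

\begin{proof}
Let $g(u)=(u^2-h^2)^2/6$. Then $g'(\pm h)=0$, $g''(u)/2=u^2-h^2/3$ and $g'''(u)=4u$. Both $u_t$ and $u_t+D_t$ lie in $[-2h,2h]$, so
\[
g(u_t+D_t)-g(u_t)=g'(u_t)D_t+(u_t^2-h^2/3)D_t^2+O(h\beta D_t^2).
\]
If $o_t>0$, then $z_{t+1}=h$ and $h-\eps\le u_{t+1}\le u_t+D_t\le h+\eps+\beta$. On this interval $|g'|\le Ch^2(\eps+\beta)$. The case $o_t<0$ is symmetric. Hence
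\[
|g(u_t+D_t)-g(u_{t+1})|\le Ch^2(\eps+\beta)|o_t| .
\]
Sum over $t<T$ and take expectations. The terms $g'(u_t)D_t$ have mean zero, and $|g(u_T)-g(u_0)|\le Ch^4$. Finally, \eqref{eq:pos} and Lemma \ref{lem:path} with $\kappa\le1$ give $\E\sum|o_t|\le\E G/(2h)\le(V+\eps^2)/h$, and $h(\eps+\beta)\eps^2\le h^4$.
\end{proof}

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

\begin{proof}
Let $b$ and $v$ bound the absolute bias and the standard deviation of each $G^k$. The fitted values are the orthogonal projection of $(G^k)$ onto a subspace of dimension at most $d$. The $G^k$ are independent, and truncation at zero does not increase the error. Therefore
\[
\E\|\hat V-V\|_N^2\le\min_w\|\phi^Tw-V\|_N^2+b^2+v^2\rho^2 .
\]
If $\eps\ge\sigma\rho$, then $G=(B-f(x_0))^2$ and we may take $b=\eps^2$. Burkholder's inequality gives $\sd(G)\le C\|S\|_2+2\eps^2\le C\sigma^2$.

If $\eps<\sigma\rho$, then $h\ge2\eps$ and $\kappa\le2\eps/h=\sqrt{\eps\rho/\sigma}\le1$. By Theorem \ref{th:basic} we may take
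\[
b=\sqrt{\eps\sigma^3\rho}+2\eps^2,\qquad v=2\nu+6h\sigma+2\sqrt{\eps\sigma^3\rho},
\]
and $h\sigma\rho=2\sqrt{\eps\sigma^3\rho}$. In both cases $b+v\rho\le C\mathcal R$.
\end{proof}

\section{Proof of Proposition \ref{prop:adapt}}\label{app:adapt}

\begin{proof}
We use Theorem 2.1 of \citet{BT}: for square integrable martingale differences $\Delta_t$ and $x,y>0$,
\[
\Pr\Big(\Big|\sum\Delta_t\Big|\ge x,\ \sum\big(\Delta_t^2+\E[\Delta_t^2\mid\F_t]\big)\le y\Big)\le2e^{-x^2/(2y)} .
\]
Concatenate the $N$ trajectories, and let bars denote averages over them. By Markov's inequality, $\sum(D_t^2+\E[D_t^2\mid\F_t])\le100N\sigma^2$ with probability at least $0.98$. For each $j\ge1$ with $h_j\ge2\eps$, apply the displayed inequality to $\Delta_t=u_tD_t$, using $|u_t|\le\frac32h_j$, and take a union bound. Apply Chebyshev's inequality to $\bar S$, and to $\hat V_0$ using $\|B-J(x_0)\|_4^2\le C\sigma^2$. With probability at least $0.9$ we obtain, for all these $j$,
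\[
|\bar L_j|\le Ch_j\sigma\sqrt{\frac{\log(j+2)}N},\qquad|\bar S-V|\le\frac{C\nu}{\sqrt N},\qquad|\hat V_0-V|\le\frac{C\sigma^2}{\sqrt N}.
\]

Let $h^*=2\sqrt{\eps\sigma}N^{1/4}$. Let $j^*$ be the largest $j\ge1$ with $h_j\ge h^*$, or $0$ if there is none. For $1\le j\le j^*$ we have $\eps\le\sigma$ and $h_j\ge2\eps$, and both $\kappa\sigma^2$ and $\eps^2$ are at most $h_j\sigma/\sqrt N$. Lemma \ref{lem:path} then gives
\[
|\hat V_j-V|\le2\big(|\bar S-V|+2|\bar L_j|+\eps^2\big)+\kappa\sigma^2\le w_j .
\]
Thus $V\in I_0\cap\dots\cap I_{j^*}$, and so $|\hat V-V|\le2w_{j^*}$. The claim follows from $w_{j^*}\le C\sigma^2/\sqrt N$, $h_{j^*}<2h^*$ and $j^*\le\log_2(1+\sigma/\eps)$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

\begin{proof}
It suffices to treat the three terms of \eqref{eq:rate} separately. The critic is $f=0$ throughout. Note that $\eps\le\sigma$.

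\emph{The term $\eps^2$.} Take $N$ distinct start states. Each leads to one of two states, with reward $\eps$ or $-\eps$, and the episode then ends. Under the first hypothesis the transition is a fair coin, so $V=\eps^2$ at the start states. Under the second the transitions are deterministic, with destinations drawn in advance by independent fair coins, so $V=0$. In all cases $|J|\le\eps$, $S$ is constant, and $V$ is a multiple of the indicator of the start states. The data have the same law under the two hypotheses, so the root mean square error is at least $\eps^2/2$ on some chain.

\emph{A reduction for the other terms.} Suppose that two admissible chains, with the same states and rewards, have start variances that differ by $\Delta$, and trajectory laws with Kullback--Leibler divergence at most $\rho^2/16$. Take $\lfloor d/2\rfloor$ disjoint copies of the state space, and let each copy follow one of the two chains, chosen by a fair coin. Use the two variance functions on each copy as features. Divide the trajectories evenly, so that each copy receives at most $6/\rho^2$ of them. By Pinsker's inequality, the two laws of the data from a copy are within $1/2$ in total variation. The other copies carry no information about its coin. The two point bound gives mean square error at least $c\Delta^2$ at every start state, on average over the coins.

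Below we use that coins with probabilities $(1+\eta)/2$ and $1/2$ have divergence at most $\eta^2$.

\emph{The term $\nu\rho$.} The only reward is $\sqrt\nu$ times a fair sign with probability $(1+\eta)/2$, and zero otherwise, where $\eta\in\{0,\rho/4\}$. Then $J=0$, the start state has type $(\sigma,\nu)$, and $\Delta=\nu\rho/8$.

\emph{The last term.} Let $n=\lceil\sigma\rho/\eps\rceil$, $a=\sigma/(2\sqrt n)$ and $\eta\in\{0,\rho/(4\sqrt n)\}$. An episode consists of $n$ independent pairs of rewards $(a\xi,a\xi')$. Here $\xi$ is a fair sign, and the sign $\xi'$ equals $\xi$ with probability $(1+\eta)/2$. The state records the time and the last sign. The divergence is at most $\rho^2/16$.

The value is zero between pairs and $\eta a\xi$ inside a pair, and $\eta a\le\sigma\rho/(8n)\le\eps$. A pair contributes $a^2\big((1+\eta)^2+(\xi'-\eta\xi)^2\big)$ to $S$, which is a constant minus $2\eta a^2\xi\xi'$. Hence
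\[
\sd(S)\le2\eta a^2\sqrt n\le\eps\sigma\le\nu,\qquad V(x_0)=(1+\eta)\sigma^2/2\le\sigma^2 .
\]
Since $n\le2\max\{1,\sigma\rho/\eps\}$, we get $\Delta=\sigma^2\rho/(8\sqrt n)\ge c\min\{\sigma^2\rho,\sqrt{\eps\sigma^3\rho}\}$.
\end{proof}

\section{Proof of Theorem \ref{th:exact}}\label{app:exact}

\begin{proof}
The symbols $\E$, $D_t$ and $S$ refer to $P$, and $\E_\theta$ refers to $P_\theta$. All estimates are uniform in $\theta$. Since $f$ is exact for $P$, we have $\delta_t=D_t$. By \eqref{eq:regime}, $\eps=o(h)$. Let
\[
v_t=\E[D_t^2\mid\F_t],\qquad\Lambda_t=\sum_{i<t}v_i .
\]
Since $\E(S-\Lambda_\tau)^2\le\beta^2\sigma^2$, the ratio $\Lambda_\tau/\sigma^2$ tends to $1$ in probability.

\medskip\noindent\emph{Step 1: when to stop the tilt.}
Call a time $t\le\tau$ \emph{central} if $|z_t|\le\beta$. The trace cannot change sign without passing a central time. While $z_t>\beta$, the process $(h+\beta-z_t)^2$ has conditional drift at least $v_t$, because clipping at $h$ can only increase it. The case $z_t<-\beta$ is symmetric. Hence, from any stopping time, the expected growth of $\Lambda$ until a central time or termination is at most $(h+\beta)^2$.

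For $\eta\in(0,1)$, let $T_1$ be the first central time with $\Lambda_t\ge(1-\eta)\sigma^2$, or $\infty$ if there is none. Let $T_2$ be the first time at which $\Lambda_t\ge2\sigma^2$ or $t=\tau$, and let $\mathcal E=\{T_2<T_1\}$. On $\mathcal E$, either $\Lambda_\tau\notin[(1-\eta/2)\sigma^2,2\sigma^2)$, or $\Lambda$ grows by at least $\eta\sigma^2/2-\beta^2$ with no central time after first reaching $(1-\eta)\sigma^2$. For fixed $\eta$ both events have probability $o(1)$, the second by Markov's inequality. We may therefore let $\eta\to0$ so slowly that $P(\mathcal E)=o(\eta)$.

Let $T$ be the minimum of $T_1$, $T_2$ and the first central time with $P(\mathcal E\mid\F_t)>\eta$. It has the following properties.
\begin{enumerate}
\item[(i)] $\Lambda_T\le3\sigma^2$ always.
\item[(ii)] If $T$ is not central, then $\mathcal E$ occurs. At every central $t<T$ we have $P(\mathcal E\mid\F_t)\le\eta$.
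\item[(iii)] $\E\Lambda_T=(1-o(1))\sigma^2$. Indeed $\E\Lambda_T\le\sigma^2$, and Doob's maximal inequality gives $P(T\ne T_1)\le P(\mathcal E)(1+1/\eta)=o(1)$.
\end{enumerate}

\noindent\emph{Step 2: the tilted chains.}
Put $\gamma=2\sqrt\eta+2\beta/h=o(1)$ and $\eps'=\eps/(1+\gamma)$. Define
\[
\psi(z)=\eps'\Big(\frac{3z}{2h}-\frac{z^3}{2h^3}\Big)\quad\text{for }|z|\le h,
\]
and extend it by the constants $\pm\eps'$. The function $\psi$ is odd, nondecreasing and continuously differentiable, and $|\psi''(z)|\le3\eps|z|/h^3$ almost everywhere. Let $\Psi_t=\psi(z_{t+1})-\psi(z_t)$, which equals $\psi(z_t+D_t)-\psi(z_t)$. Then
\begin{equation}\label{eq:taylor}
|\Psi_t|\le\frac{3\eps}{2h}|D_t|,\qquad|\Psi_t-\psi'(z_t)D_t|\le\frac{3\eps}{2h^3}(|z_t|+\beta)D_t^2 .
\end{equation}
Define $P_\theta$ by multiplying the probability of transition $t$ by $1-a_tD_t$, where
\[
a_t=\frac{\theta\,\E[\Psi_t\mid\F_t]}{v_t+\theta\,\E[D_t\Psi_t\mid\F_t]}\quad\text{if }t<T\text{ and }v_t>0,
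\]
and $a_t=0$ otherwise. By \eqref{eq:taylor} the denominator is $(1+o(1))v_t$, and
\begin{equation}\label{eq:a}
|a_t|,\ |\partial_\theta a_t|\ \le\ (1+o(1))\frac{3\eps}{2h^3}(|z_t|+\beta)=O(\eps/h^2).
\end{equation}
In particular $a_tD_t=o(1)$. The factors $1-a_tD_t$ are thus positive with conditional mean one, and since $P$ is a tree they define a chain on the same states.

The product of the terms $(1-a_iD_i)^2/(1+a_i^2v_i)$ is a $P$-martingale. By (i) and \eqref{eq:a}, for every $t$,
\begin{equation}\label{eq:chi}
\E\Big[\prod_{i\ge t}(1-a_iD_i)^2\,\Big|\,\F_t\Big]\le1+O(\eps^2\sigma^2/h^4)=1+o(1).
\end{equation}
So $P_\theta$ is within $o(1)$ of $P$ in total variation. We claim that
\begin{equation}\label{eq:mom}
\E_\theta\Lambda_T=(1+o(1))\sigma^2,\qquad\E_\theta\sum_{t<T}z_t^2v_t=\big(\tfrac13+o(1)\big)h^2\sigma^2 .
\end{equation}
For $\theta=0$ this follows from (iii) and Lemma \ref{lem:third}, applied with critic error zero. It carries over to $P_\theta$ because the two variables are bounded by $3\sigma^2$ and $3h^2\sigma^2$.

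\medskip\noindent\emph{Step 3: the critic stays accurate.}
The choice of $a_t$ gives $\E[(1-a_tD_t)(D_t+\theta\Psi_t)\mid\F_t]=0$ for $t<T$. Therefore
\[
K_t=f(x_0)+\sum_{i<t}D_i+\theta\psi(z_{t\wedge T})
\]
is a $P_\theta$-martingale, with $K_\tau=B+\theta\psi(z_T)$. It follows that the value function of $P_\theta$ satisfies
\begin{equation}\label{eq:value}
J_\theta(x_t)-f(x_t)=\theta\big(\psi(z_{t\wedge T})-W_t\big),\qquad W_t=\E_\theta[\psi(z_T)\mid\F_t].
\end{equation}
This vanishes for $t\ge T$.

At a central time $t<T$, property (ii), the bound \eqref{eq:chi} and Cauchy--Schwarz give $P_\theta(\mathcal E\mid\F_t)\le2\sqrt\eta$. Outside $\mathcal E$ we have $|\psi(z_T)|\le2\eps'\beta/h$. Hence $|W_t|\le\gamma\eps'$, and the same bound holds at $T$ when $T$ is central.

Now take any $t<T$, say with $z_t\ge0$. Let $T'$ be the first time, from $t$ on, that is central or equals $T$. If $T'$ is central, then $W_{T'}\ge-\gamma\eps'$. Otherwise the trace has stayed positive, and $W_{T'}=\psi(z_T)\ge0$. So $W_t\in[-\gamma\eps',\eps']$, while $\psi(z_t)\in[0,\eps']$. The case $z_t<0$ is symmetric. Thus $|J_\theta-f|\le(1+\gamma)\eps'=\eps$.

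\medskip\noindent\emph{Step 4: the variance moves.}
By orthogonality of the increments of $K$,
\[
\operatorname{Var}_\theta K_\tau=\E_\theta S+2\theta\,\E_\theta\sum_{t<T}D_t\Psi_t+\theta^2\,\E_\theta\sum_{t<T}\Psi_t^2 .
\]
By \eqref{eq:chi} and Cauchy--Schwarz, $|\E_\theta S-\sigma^2|\le\sd(S)\cdot O(\eps\sigma/h^2)=o(\eps\sigma^2/h)$.

For the other terms, note that $\E_\theta[D_t^2\mid\F_t]=(1+o(1))v_t$. By \eqref{eq:taylor}, the last term is $O(\eps^2\sigma^2/h^2)=o(\eps\sigma^2/h)$, and
\[
D_t\Psi_t=\frac{3\eps}{2h}\Big(1-\frac{z_t^2}{h^2}+o(1)\Big)D_t^2 .
\]
By \eqref{eq:mom}, the middle term is therefore $(2\theta+o(1))\eps\sigma^2/h$. Finally $|B-K_\tau|\le\eps$, so the variances of $B$ and $K_\tau$ differ by $O(\eps\sigma)=o(\eps\sigma^2/h)$. We conclude that
\begin{equation}\label{eq:Vtheta}
V_\theta(x_0)=\sigma^2+(2\theta+o(1))\,\eps\sigma^2/h .
\end{equation}

\noindent\emph{Step 5: proof of (b).}
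The score of one trajectory is $-\sum_{t<T}(\partial_\theta a_t)D_t/(1-a_tD_t)$, a sum of $P_\theta$-martingale differences. By \eqref{eq:a} and \eqref{eq:mom}, its Fisher information satisfies
\[
I(\theta)\le(1+o(1))\frac{9\eps^2}{4h^6}\cdot\frac{h^2\sigma^2}{3}=(1+o(1))\frac{3\eps^2\sigma^2}{4h^4}.
\]
Let $m(\theta)$ be the mean of the estimator. It is smooth, because the sample space is finite and the probabilities are smooth in $\theta$. By \eqref{eq:Vtheta} and the bound on the bias, $m(1)-m(-1)\ge(2-o(1))\eps\sigma^2/h$. Hence $m'(\theta)\ge(1-o(1))\eps\sigma^2/h$ for some $\theta$. At this $\theta$ the Cram\'er--Rao inequality bounds the standard deviation from below by
\[
\frac{m'(\theta)}{\sqrt{NI(\theta)}}\ge(1-o(1))\frac{2h\sigma}{\sqrt{3N}} .
\]

\noindent\emph{Step 6: proof of (a).}
By \eqref{eq:value}, the ideal TD errors of $P_\theta$ are $D_t+\theta\Psi_t-\theta(W_{t+1}-W_t)$ for $t<T$, and $D_t$ afterwards. By Step 3 they are bounded by $\beta+2\eps=o(h)$. Let $S_\theta$ be the sum of their squares, and let $U=\sum(W_{t+1}-W_t)^2$. By \eqref{eq:taylor} and Cauchy--Schwarz,
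\[
|S_\theta-S|\le C\big(\eps S/h+\sqrt{SU}+U\big).
\]
We bound these terms in $L^2(P_\theta)$. The norm of $S-\sigma^2$ is $o(h\sigma)$, by \eqref{eq:chi}, Cauchy--Schwarz and the last condition in \eqref{eq:regime}. The norm of $U$ is $O(\eps^2)$ by Burkholder's inequality. The norm of $S_\theta-S$ is therefore $O(\eps\sigma^2/h)=o(h\sigma)$, and so $S_\theta$ has standard deviation $o(h\sigma)$ under $P_\theta$.

Now apply Lemma \ref{lem:third} and Theorem \ref{th:basic} to the chain $P_\theta$ with critic $f$. The lemma and \eqref{eq:Vtheta} give $\|L\|_2^2=(\frac13+o(1))h^2\sigma^2$. We also have $\kappa=(1+o(1))\eps/h$, $\eps^2=o(\eps\sigma^2/h)$ and $\kappa\sigma^2=o(h\sigma)$. The theorem then yields both bounds of (a) for $N=1$, and averaging gives them for every $N$.
\end{proof}

\section{Proof of Theorem \ref{th:quad}}\label{app:quad}

\begin{proof}
We use finitely many chains, all with $f=0$. Let $R$ be the largest root mean square error of the estimator on them. In each chain the law of the reward vector $r\in\R^H$ is invariant under $r\mapsto-r$. By Jensen's inequality, averaging the estimator over sign changes of individual trajectories and over their permutations does not increase $R$. We may thus assume that it has the form
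\[
a+\frac1N\sum_{l=1}^N(r^l)^TAr^l,\qquad A\text{ symmetric}.
\]

Choose $n=\lceil\sigma^2/\eps^2\rceil$ disjoint windows of $k$ consecutive steps. In window $i$, pick times $s<t$ that maximize $|A_{ss}+A_{tt}-2A_{st}|$, and let $q_i=A_{ss}+A_{tt}-2A_{st}$ for this pair.

For a set $I$ of windows, consider the chain that pays $\eps\xi_i$ and $-\eps\xi_i$ at the two chosen times of each window $i\in I$, with independent fair signs $\xi_i$, and pays nothing otherwise. It has $B=0$, $D_t=0$ and $|J|\le\eps$. The estimator has mean $a+\eps^2\sum_{i\in I}q_i$, which must lie in $[-R,R]$. The empty set gives $|a|\le R$. The sets on which $q_i$ is positive and negative then give $\sum_i|q_i|\le4R/\eps^2$. Hence there is a window in which
\begin{equation}\label{eq:flat}
|A_{ss}+A_{tt}-2A_{st}|\le4R/\sigma^2\quad\text{for all }s<t .
\end{equation}

Next consider the chain that pays $\beta=\sigma/\sqrt k$ times an independent fair sign at each step of this window, and nothing otherwise. It has $J=0$ and $S=V(x_0)=\sigma^2$. All sums below run over the window. The bias is at most $R$, so $\beta^2\sum_tA_{tt}\ge\sigma^2-2R$. Summing \eqref{eq:flat} over pairs gives
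\[
\beta^2\sum_{s<t}2A_{st}\ge(k-1)(\sigma^2-4R).
\]
If $4R\ge\sigma^2$ we are done. Otherwise, by Cauchy--Schwarz,
\[
\sqrt N\,R\ge\sd(r^TAr)=\beta^2\Big(\sum_{s<t}(2A_{st})^2\Big)^{1/2}\ge\frac{(k-1)(\sigma^2-4R)}{\sqrt{k(k-1)/2}}\ge\sigma^2-4R .
\]
Rearranging gives $R\ge\sigma^2/(\sqrt N+4)$.
\end{proof}

\end{document}
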